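\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}

\title{Fault Isolatability of Weakly Nonlinear Parabolic PDE Systems From Slow Modes: Periodic Versus Two-Tone Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many slow Galerkin modes are needed to isolate every fault of a parabolic partial differential equation (PDE) from its recurrent response.
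The plants are scalar and one-dimensional, with a scalar input, one insulated end and one cooled end.
Our main results concern small inputs and a linear plant without net heat release, perturbed by an arbitrary small analytic function of the state and the input.
Under any periodic multi-tone input, no finite number of modes suffices: a continuum of perturbations gives exactly the same slow modes.
Under one sufficiently slow and one sufficiently fast sinusoid with an irrational frequency ratio, the first mode alone determines the perturbation, with H\"older stability.
This yields a finite-time isolatability condition on the fault functions themselves.
We also treat smooth plants, with no smallness assumption, whose periodic regime has a single nondegenerate peak at the insulated end, reached while the input is changing.
There, a smooth fault can raise the peak by any amount and leave any prescribed finite number of modes unchanged.
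All results hold for the full PDE, with no truncation.
\end{abstract}

\begin{IEEEkeywords}
Partial differential equations, fault detection and isolation, Galerkin method, identifiability, quasi-periodic excitation, distributed parameter systems.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{atalytic} rods, tubular reactors and similar processes are governed by parabolic partial differential equations (PDEs), and they are usually monitored through a few dominant spatial modes. The Galerkin method supplies a low-order model for these slow modes, on which fault detection and isolation (FDI) filters can be built; see, e.g., \cite{ElFarra,Ban} for actuator faults. Zhang, Yuan, Zeng and Wang \cite{Zhang} extended this approach to general faults $\phi(x,u)$, i.e., unknown functions of the local state and the input. They assume recurrent operation and learn the slow dynamics of each faulty regime by deterministic learning \cite{WangHill}. Their detectability and isolatability conditions require the slow projection of a fault, or of the difference of two faults, to be large enough along the trajectory.

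These conditions leave open whether different faults must affect the slow modes differently. A fault is a function of two variables, whereas $m$ modes are $m$ functions of time. Moreover, the neglected fast modes feed back through the nonlinearity and might cancel the direct effect of a fault. We therefore ask: \emph{how many slow modes of one recurrent response are needed to isolate every fault?} To our knowledge, this question has not been studied.

Several lines of work are related. Undetectable additive attacks are characterized in \cite{Pasq} for linear lumped systems and in \cite{Roy} for linear parabolic PDEs. There the attacker chooses a signal, while a fault $\phi(x,u)$ must obey one fixed law at all places and times. Reaction laws that depend on the state alone can be recovered from boundary or final-time data of an experiment with known initial state \cite{Pilant,Cannon,Kalt}, and H\"older stability is proved in \cite{Choulli}. More general laws are recovered in \cite{Kian} from infinitely many experiments.

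For lumped analytic systems, universal inputs exist \cite{Sussmann}, and $2r+1$ experiments suffice for $r$ parameters \cite{Sontag}. The recent works \cite{Boulle,Alberti} need only one random experiment and cover PDEs, but their unknowns lie in a finite dictionary or a finite-dimensional class. For linear plants, the number of sinusoids needed grows with the number of parameters \cite{BoydSastry}, while multi-tone probing of nonlinear plants is a classical way to sample Volterra kernels \cite{BoydTang}. None of these results decides whether finitely many sinusoids and finitely many modes can determine an infinite-dimensional class of laws of two variables.

In this paper, we answer the question for plants of the type in \cite{Zhang} with a scalar input, one insulated end and one cooled end. There are three contributions.
(i) Suppose that a smooth periodic regime has a single nondegenerate peak at the insulated end, reached while the input is changing. Then a smooth fault can overheat the plant by any amount without changing its first $m$ modes (Theorem~\ref{th_FD}).
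(ii) For weakly nonlinear analytic laws and small inputs (Assumption~\ref{ass}), no periodic multi-tone input isolates all faults, however large $m$ is (Theorem~\ref{th_periodic}).
(iii) In the same class, a slow and a fast sinusoid with an irrational frequency ratio isolate all faults with $m=1$, with H\"older stability (Theorem~\ref{th_two}). Faults that are sufficiently separated are isolated in finite time (Theorem~\ref{th_scheme}).
Both counts in (iii), two sinusoids and one mode, are the least possible.

Section~\ref{sec_pre} sets up the problem. Sections~\ref{sec_FD} and \ref{sec_periodic} give the limits of detection and isolation under periodic inputs. Section~\ref{sec_two} treats two-tone inputs, Section~\ref{sec_ex} gives an example, and Section~\ref{sec_con} concludes.

\noindent\textbf{Notation.} $\ii$ is the imaginary unit; $\DD$ is the open unit disc and $\overline{\DD}_R$ the closed disc of radius $R$; $E=C([0,1];\CC)$ has the supremum norm $\|\cdot\|$. For a compact $\Omega\subset\CC$, $A(\Omega)$ and $A(\Omega;E)$ are the Banach algebras of scalar and $E$-valued functions that are continuous on $\Omega$ and holomorphic in its interior. $\CC(w)$ is the field of rational functions of $w$.

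\section{Preliminaries and Problem Formulation}\label{sec_pre}

\subsection{System Description}

Consider, for $z\in[0,1]$, the system
\begin{gather}
x_t=a_1x_z+a_2x_{zz}+f(x,u)+\beta(t-t_0)\phi(x,u),\label{plant}\\
x_z(0,t)=0,\qquad x(1,t)+\ell x_z(1,t)=0,\label{bc}
\end{gather}
where $a_1\in\RR$, $a_2>0$, $\ell\ge0$, the input $u(t)$ is scalar, $\beta$ is the unit step, and $t_0$ is the fault time. We call $x$ the temperature. The conditions \eqref{bc} describe a tubular reactor with outlet at $z=0$, or one half of a symmetric rod.

Fix $a_0\le0$, and let $\cA=a_2\partial_z^2+a_1\partial_z+a_0$ act on the $C^2$ functions satisfying \eqref{bc}. It is symmetric for the bilinear form
\[
\langle p,q\rangle=\int_0^1pq\,\varpi\,dz,\qquad \varpi(z)=e^{a_1z/a_2}.
\]
Its eigenvalues satisfy $a_0>\lambda_1>\lambda_2>\cdots$. The orthonormal eigenfunctions $\varphi_i$ are entire and do not depend on $a_0$, and $\varphi_1>0$ on $[0,1)$. The \emph{modes} of $x$ are $x_{s_i}(t)=\langle x(\cdot,t),\varphi_i\rangle$.

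The explicit Green's function gives $\|(\mu-\cA)^{-1}\|=O(1/|\mu|)$ on each sector $|\arg\mu|\le\vartheta<\pi$. Thus $\cA$ generates an analytic semigroup on $E$ (see \cite[Ch.~2]{Lunardi}, where the domain need not be dense), and for some $K,\kappa>0$,
\begin{equation}\label{semigroup}
\|e^{t\cA}\|\le Ke^{-\kappa|t|},\qquad |\arg t|\le\pi/4 .
\end{equation}
Set $K_1=\max\{1,K/\kappa\}$ and $r_0=1/(16K_1)$.

\subsection{Frequency Response of the Linear Part}

For $\omega\in\RR$, let $h_\omega=(\ii\omega-\cA)^{-1}1$. This function is entire in $z$, and $\|h_\omega\|\le K_1$. Put $[h]=|h(0)|+\sup_{0<z\le1}|h'(z)|/z$, so that $|h(z)-h(0)|\le[h]z^2$.

\begin{lemma}\label{lem_h}
(i) $h_0(0)>0$, and $g:=h_0/h_0(0)$ satisfies $0\le g(z)\le1-c_0z^2$ on $[0,1]$ for some $c_0>0$.
(ii) $[h_\omega-h_0]\to0$ as $\omega\to0$, and $[h_\omega]\to0$ as $\omega\to\infty$.
(iii) For $\omega>0$, $h_\omega$ is injective on $[0,1]$, $h_\omega'\ne0$ on $(0,1]$, $h_\omega''(0)\ne0$, and $\operatorname{Im}h_\omega<0$ on $[0,1)$.
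\end{lemma}

\begin{proof}
Let $p=1-(\ii\omega-a_0)h_\omega$. Then
\begin{equation}\label{peq}
a_2(\varpi h_\omega')'=-\varpi p,\quad a_2(\varpi p')'=(\ii\omega-a_0)\varpi p,
\end{equation}
with $p'(0)=0$ and $p(1)+\ell p'(1)=1$. In particular, $p(0)\ne0$. Also,
\begin{equation}\label{pmod}
a_2\big(\varpi(|p|^2)'\big)'=2\varpi\big(a_2|p'|^2-a_0|p|^2\big)\ge0,
\end{equation}
so $|p|$ is nondecreasing.

For $\omega=0$, $p$ is real, has no zero, and satisfies $pp'\ge0$. The condition at $z=1$ forces $p>0$. Hence $h_0'\le-cz$ for some $c>0$, and $h_0(1)=-\ell h_0'(1)\ge0$. This proves (i).

The first limit in (ii) is the continuity of the resolvent as a map into $C^2$. As $\omega\to\infty$,
\[
p=\sum_i\frac{a_0-\lambda_i}{\ii\omega-\lambda_i}\langle1,\varphi_i\rangle\varphi_i\to0\quad\text{in }L^2
\]
by dominated convergence. Since $|p|$ is nondecreasing, \eqref{peq} bounds $|h_\omega'(z)|/z$ by a constant times $\int_0^1|p|$. Moreover, $|h_\omega(0)|\le(1+\int_0^1|p|)/\omega$. This proves (ii).

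For $\omega>0$, the analytic function $p$ is not constant, so \eqref{pmod} gives $(|p|^2)'>0$ on $(0,1]$. Together with $a_2h_\omega''(0)=-p(0)$, this yields the first three claims of (iii). For $z<1$, the function $P(s)=(e^{s\cA}1)(z)$ is positive and nonincreasing by the maximum principle. It is analytic for $s>0$ and tends to zero, so it decreases strictly. Therefore $\operatorname{Im}h_\omega(z)=-\int_0^\infty P(s)\sin(\omega s)\,ds<0$.
\end{proof}

\subsection{Problem Formulation}

Let $\cF_\delta$ be the set of holomorphic functions $\eta:\DD^2\to\CC$ that are real for real arguments and satisfy $|\eta|\le\delta$. We call them \emph{laws}. The following assumption is used in Sections~\ref{sec_periodic} and \ref{sec_two}.

\begin{assumption}\label{ass}
Both $f$ and $f+\phi$ have the form $a_0x+u+\eta(x,u)$ with $\eta\in\cF_\delta$, where $0<\delta\le r_0/2$. The input is smooth and satisfies $|u|\le r_0$.
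\end{assumption}

As in \cite{Zhang}, the law $\eta$ combines the uncertainty and the fault. Cauchy's estimate gives $|\partial_x\eta|\le2\delta$ for $|x|\le1/2$. Hence the right-hand side of
\begin{equation}\label{response}
x(t)=\int_0^\infty e^{s\cA}\big(u+\eta(x,u)\big)(t-s)\,ds
\end{equation}
is a contraction, with constant at most $1/8$, on the continuous functions $\RR\to E$ bounded by $1/2$. Its fixed point $x^\eta$ is real and is called the \emph{response}. It satisfies
\begin{equation}\label{size}
|x^\eta|\le K_1(\sup|u|+\delta),
\end{equation}
and it is periodic or quasi-periodic when $u$ is. If the law switches to $\eta$ at $t_0$, the same contraction keeps the solution bounded by $1/2$. By Gronwall's inequality, it then converges to $x^\eta$ exponentially, uniformly over $\cF_\delta$.

We say that $u$ is \emph{$m$-isolating} on $\cF_\delta$ if the map
\[
\cF_\delta\ni\eta\longmapsto\big(x^\eta_{s_1}(\cdot),\dots,x^\eta_{s_m}(\cdot)\big)
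\]
is injective. This is necessary for any scheme that is to tell all faulty regimes apart by recurrent records of $m$ modes. Our problem is to find the least such $m$.

\section{Undetectable Faults Under Periodic Inputs}\label{sec_FD}

We begin with an elementary construction, which needs neither smallness nor analyticity.

\begin{theorem}\label{th_FD}
Consider the system \eqref{plant}--\eqref{bc} with $f\in C^\infty(\RR^2)$, a smooth $T_p$-periodic input $u$, and a smooth $T_p$-periodic fault-free solution $x^0$. Suppose that $x^0$ attains its maximum $x_{\max}$ at a single point $(0,t_*)$ per period, with
\[
x^0_{zz}(0,t_*)<0,\qquad \dot u(t_*)\ne0 .
\]
Then, for every $m$, every $H>0$ and every neighborhood $I$ of $t_*$, there is a fault $\phi\in C_c^\infty(\RR^2)$ with the following property. For any $t_0\notin I+T_p\mathbb{Z}$, the solution $x$ that equals $x^0$ up to $t_0$ satisfies
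\[
x_{s_i}(t)=x^0_{s_i}(t),\qquad i=1,\dots,m,\quad t\in\RR,
\]
and reaches the value $x_{\max}+H$ in every period after $t_0$.
\end{theorem}

\begin{proof}
Time is taken modulo $T_p$. Choose $z_*\in(0,1)$ and an open interval $J\subset I$ around $t_*$ such that $\dot u\ne0$ on $J$ and $x^0_z<0$ on $(0,z_*]\times J$. By compactness, there is $v_*<x_{\max}$ with $x^0<v_*$ outside $[0,z_*)\times J$. Choose $z_1\in(0,z_*)$ and a compact neighborhood $J_1\subset J$ of $t_*$ such that $x^0>v_*$ on $[0,z_1]\times J_1$.

The $\varphi_i$ are linearly independent on every interval. So there are $q_j\in C_c^\infty(z_1/2,z_1)$ with $\langle q_j,\varphi_i\rangle=\delta_{ij}$ for $i,j\le m$. Let $q_0$ be smooth and nonincreasing, equal to $H$ near $0$ and to zero for $z\ge\sigma$, where $\sigma<z_1/2$. Let $\chi(t)\in[0,1]$ be smooth and supported in $J_1$, with $\chi(t_*)=1$. Define
\[
x=x^0+\chi(t)\Big(q_0-\sum_{j\le m}\langle q_0,\varphi_j\rangle q_j\Big).
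\]
This function satisfies \eqref{bc}, has the same first $m$ modes as $x^0$, and equals $x_{\max}+H$ at $(0,t_*)$. The sum is $O(\sigma)$ in $C^1$. Thus, for small $\sigma$, we still have $x_z<0$ on $(0,z_*]\times J$.

The defect $G=x_t-a_1x_z-a_2x_{zz}-f(x,u)$ is supported in $[0,z_1]\times J_1$, where $x\ge x^0(z_1,t)>v_*$. For $t\in J$, define $\phi(v,u(t))$ as
\[
\begin{cases}
0,& v\le v_*,\\
G(z,t),& v=x(z,t),\ 0\le z\le z_*,\\
H\dot\chi+f(v-H\chi,u)-f(v,u),& v\ge x(0,t).
\end{cases}
\]
The first two formulas agree where both apply. The second is smooth for $z>0$, since $(z,t)\mapsto(x,u)$ is a diffeomorphism there. For $z$ near $0$ we have $x=x^0+H\chi$, so the second formula coincides with the third. Hence $\phi$ is smooth on $\RR\times u(J)$. It vanishes when the input is outside $u(J_1)$, and we extend it by zero. A cutoff above $v=x_{\max}+H+1$ makes its support compact.

Outside $[0,z_*)\times J$ we have $x=x^0<v_*$, so $\phi(x,u)=0=G$. Thus $x$ solves the faulty equation for all times. Since $x(\cdot,t_0)=x^0(\cdot,t_0)$, uniqueness completes the proof.
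\end{proof}

\begin{remark}
The condition $\dot u(t_*)\ne0$ expresses a thermal lag. By Lemma~\ref{lem_h}, the hypotheses hold, e.g., for $f=a_0x+u$ and $u=\cos\omega t$ with $\omega>0$ small. Any detector driven by $u$ and the first $m$ modes, such as that of \cite{Zhang}, produces the same residuals with and without this fault. This does not contradict the theorems of \cite{Zhang}, which concern the reduced model. No claim is made about the stability of the faulty regime.
\end{remark}

\section{Non-Isolatable Faults Under Periodic Multi-Tone Inputs}\label{sec_periodic}

The fault above is localized, which is impossible for an analytic function. In this section, we show that isolation still fails within $\cF_\delta$.

\subsection{A Rank Property of the Slow Modes}

A nonconstant periodic multi-tone input with least period $2\pi/\omega$ can be written as
\begin{equation}\label{multitone}
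u(t)=U(e^{\ii\omega t}),\qquad U(w)=\sum_{|j|\le n}u_jw^j,
\end{equation}
where $n\ge1$, $u_{-j}=\bar u_j$ and $u_n\ne0$. The response for $\eta=0$ is $X_0(z,e^{\ii\omega t})$, where $X_0(z,w)=\sum_ju_jh_{j\omega}(z)w^j$. Define the vectors of Laurent polynomials
\[
\mathbf{m}_j(w)=\big(\langle X_0(\cdot,w)^j,\varphi_i\rangle\big)_{i\le m},\qquad j\ge0 .
\]
Since $U$ has degree $2n$ as a rational function, $\CC(w)^m$ has dimension $2nm$ over the subfield $\CC(U)$. The next proof uses Cauchy transforms and L\"uroth's theorem, in the spirit of work on the polynomial moment problem \cite{Pakovich}.

\begin{lemma}\label{lem_rank}
The vectors $\mathbf{m}_j$ span $\CC(w)^m$ over $\CC(U)$.
\end{lemma}

\begin{proof}
Suppose not. The trace form of the field extension is nondegenerate. Hence there are $q_1,\dots,q_m\in\CC(w)$, not all zero, such that $\sum_iq_i(\mathbf{m}_j)_i$ has zero trace for every $j$.

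Let $u\in\CC$ be large. The equation $U(w)=u$ has simple roots $w_1,\dots,w_n$ near $\infty$ and $w_{n+1},\dots,w_{2n}$ near $0$. Put
\[
Y_l=X_0(\cdot,w_l)/u,\qquad Q_l=\varpi\sum_iq_i(w_l)\varphi_i .
\]
For large $u$, no $Q_l$ vanishes identically, and the trace condition reads
\begin{equation}\label{moments}
\sum_{l=1}^{2n}\int_0^1Y_l^j\,Q_l\,dz=0,\qquad j\ge0 .
\end{equation}
As $u\to\infty$, $Y_l$ tends to $h:=h_{n\omega}$ for $l\le n$ and to $h_{-n\omega}$ for $l>n$, locally uniformly in $z\in\CC$.

\emph{Step 1: the values $Y_l(0)$ are distinct.} Let $M=X_0(0,\cdot)$. By L\"uroth's theorem, $\CC(U,M)=\CC(V)$ for some $V\in\CC(w)$. The function $M/U$ takes the values $h(0)$ at $\infty$ and $\overline{h(0)}$ at $0$, which differ by Lemma~\ref{lem_h}(iii). So $V(0)\ne V(\infty)$, and after a M\"obius transformation $V(0)=0$ and $V(\infty)=\infty$. Now $U$ is a function of $V$ whose only poles are $w=0,\infty$. Thus $V$ has no other zero or pole, i.e., $V=cw^k$ with $k\ge1$. Minimality of the period gives $k=1$. Hence $w$ is a rational function of $(U,M)$, and $M$ separates the roots $w_l$ for all but finitely many $u$.

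\emph{Step 2: a jump relation.} Since $Y_l'(0)=0$ and $h''(0)\ne0$, on a fixed disc around $z=0$ we can write
\[
h=h(0)+S^2,\qquad Y_l=Y_l(0)+S_l^2\quad(l\le n).
\]
Here $S$ and $S_l$ are univalent, and their images contain a fixed disc $|s|<2\sigma$. Fix a small $z_0>0$ with $|S(z_0)|<\sigma$. Take a small disc $\mathcal{O}$ centered at $z_0$ such that $h$ is univalent near $\overline{\mathcal{O}}$. By Lemma~\ref{lem_h}(iii), there is a disc $\mathcal{U}$ around $h(z_0)$ whose closure lies in $h(\mathcal{O})$ and misses $h([0,1]\setminus\mathcal{O})$ and $h_{-n\omega}([0,1])$. For large $u$ and $l\le n$, $Y_l$ has a holomorphic inverse $z_l:\mathcal{U}\to\mathcal{O}$. Put $J_l(v)=Q_l(z_l(v))z_l'(v)$.

By \eqref{moments}, the Cauchy transform
\[
G(v)=\sum_{l=1}^{2n}\int_0^1\frac{Q_l(z)}{Y_l(z)-v}\,dz
\]
vanishes near $v=\infty$. Choose closed discs $\mathcal{U}_\pm\subset\mathcal{U}$ on which $\pm\operatorname{Im}h^{-1}>0$. By Lemma~\ref{lem_h}(iii), $h([0,1])\cup h_{-n\omega}([0,1])$ is one simple arc or two disjoint ones, so its complement is connected. Fixed paths join $\mathcal{U}_\pm$ to infinity in this complement, and for large $u$ they miss all the arcs $Y_l([0,1])$. Therefore $G=0$ on $\mathcal{U}_+\cup\mathcal{U}_-$.

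In the terms with $l\le n$, replace the real diameter of $\mathcal{O}$ by its lower semicircle. This gives a function $\tilde G$ that is holomorphic on $\mathcal{U}$. By the residue theorem, $\tilde G=G$ on $\mathcal{U}_+$ and $\tilde G=G+2\pi\ii\sum_{l\le n}J_l$ on $\mathcal{U}_-$. The first identity gives $\tilde G\equiv0$, and then the second gives
\begin{equation}\label{jump}
J_1+\dots+J_n=0\quad\text{on }\mathcal{U}.
\end{equation}

\emph{Step 3: a singularity that cannot cancel.} A nonzero finite combination $q$ of eigenfunctions has even order of vanishing at $z=0$. Indeed, order $2j+1$ would give $(\cA^jq)'(0)=a_2^jq^{(2j+1)}(0)\ne0$, whereas $\cA^jq$ satisfies \eqref{bc}. Let $2j$ be the order of $Q_1$.

Since $z_l(v)=S_l^{-1}\big(\sqrt{v-Y_l(0)}\big)$, the identity \eqref{jump} continues along any path in $|v-h(0)|<\sigma^2$ that avoids the points $Y_l(0)$. Let such a path end at $Y_1(0)$. By Step~1, $J_2,\dots,J_n$ are holomorphic at the endpoint, and hence so is $J_1$. But $|J_1(v)|$ is comparable to $|v-Y_1(0)|^{j-1/2}$ there, which is a contradiction.
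\end{proof}

\subsection{Failure of Isolatability}

\begin{theorem}\label{th_periodic}
Consider the system \eqref{plant}--\eqref{bc} under Assumption~\ref{ass}, with any input of the form \eqref{multitone}. For every $m$, the class $\cF_\delta$ contains a continuum of laws whose responses are pairwise different but have the same first $m$ modes for all $t$. In particular, $u$ is not $m$-isolating for any $m$.
\end{theorem}

\begin{proof}
\emph{Step 1: a linear operator with finite cokernel.} By Lemma~\ref{lem_rank}, there is a set $I$ of $2nm$ indices such that $(\mathbf{m}_j)_{j\in I}$ is a basis over $\CC(U)$. The polynomial $w^n(U(w)-u)$ has degree $2n$, and its leading and constant coefficients are nonzero and independent of $u$. So every Laurent polynomial is uniquely of the form
\begin{equation}\label{module}
P(w)=\sum_{l=0}^{2n-1}P_l(U(w))\,w^l
\end{equation}
with polynomials $P_l$. In these coordinates, $(\mathbf{m}_j)_{j\in I}$ is a square polynomial matrix $\mathbf{M}(u)$ with $\det\mathbf{M}\not\equiv0$.

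Choose $R_0>1$ such that $|wU'/U-n|<n/2$ for $|w|\ge R_0$. Let $R\ge1$ exceed $\max_{1\le|w|\le R_0}|U|$ and the moduli of all zeros of $\det\mathbf{M}$. Put $\Omega=\{w\ne0:|U(w)|\le R\}$. This is an annular region around the unit circle, symmetric under $w\mapsto1/\bar w$.

The roots of $U(w)=u$ are simple for $|u|=R$. Interpolation at the roots (Weierstrass division) therefore extends \eqref{module} to all $P\in A(\Omega)$, with unique $P_l\in A(\overline{\DD}_R)$. In these coordinates, the operator
\[
L:A(\overline{\DD}_R)^I\to A(\Omega)^m,\qquad Lc=\sum_{j\in I}c_j(U)\,\mathbf{m}_j,
\]
is multiplication by $\mathbf{M}$. It is injective, and its range contains all multiples of $\det\mathbf{M}$. Thus its range has finite codimension and is closed.

\emph{Step 2: the response on $\Omega$.} Let $\gamma=1-\ii$, and put
\[
\Omega_+=\Omega\cup\{|w|\le1\},\qquad \Omega_-=\Omega\cup\{1\le|w|\le\infty\}.
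\]
We have $\operatorname{Re}((1+\ii)wU'/U)>0$ for $|w|\ge R_0$. Hence, for $s\ge0$, the map $w\mapsto we^{-\ii\omega\gamma s}=we^{-(1+\ii)\omega s}$ preserves $\Omega_+$. By symmetry, $w\mapsto we^{-\ii\omega\bar\gamma s}$ preserves $\Omega_-$.

The Laurent decomposition writes $P\in A(\Omega;E)$ boundedly as $P_++P_-$, where $P_\pm$ extends to $\Omega_\pm$ and $P_-(\infty)=0$. By \eqref{semigroup}, the formula
\begin{align*}
\cR P(w)={}&\gamma\int_0^\infty e^{\gamma s\cA}P_+(we^{-\ii\omega\gamma s})\,ds\\
&+\bar\gamma\int_0^\infty e^{\bar\gamma s\cA}P_-(we^{-\ii\omega\bar\gamma s})\,ds
\end{align*}
defines a bounded operator on $A(\Omega;E)$. It applies $(\ii j\omega-\cA)^{-1}$ to the coefficient of $w^j$. On $w=e^{\ii\omega t}$ it is therefore the integral operator in \eqref{response}.

Fix an index $j_*\notin I$. For $c=(c_I,c_{j_*})$ with components in $A(\overline{\DD}_R)$, set $\eta_c(x,u)=\sum_jc_j(u)x^j$. For small $c$, the implicit function theorem gives a solution $X(c)\in A(\Omega;E)$ of
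\[
X=X_0+\cR\,\eta_c(X,U),
\]
depending smoothly on $c$. Define
\[
\Psi(c)=\big(\langle\eta_c(X(c),U),\varphi_i\rangle\big)_{i\le m}\in A(\Omega)^m .
\]
Then $\Psi(0)=0$ and $\partial_{c_I}\Psi(0)=L$.

From now on, let each $c_j$ be real on the real axis. For small $c$, we have $\eta_c\in\cF_\delta$, and $X(c)(e^{\ii\omega t})$ is its response. In particular, $\Psi(c)$ is real on the unit circle. Between these real subspaces, $L$ is still injective with closed range of finite codimension. The modes of the response are the unique bounded solutions of
\[
\dot x_{s_i}=\lambda_ix_{s_i}+\langle1,\varphi_i\rangle u+\Psi_i(c)(e^{\ii\omega t}),\qquad i\le m,
\]
so they are determined by $\Psi(c)$.

\emph{Step 3: a level set of $\Psi$.} Let $\Pi$ be a bounded projection onto the range of $L$. For small $c_{j_*}$, the equation $\Pi\Psi(c)=0$ has a smooth solution $c_I=c_I(c_{j_*})$. The map $c_{j_*}\mapsto\Psi(c_I(c_{j_*}),c_{j_*})$ then takes values in the finite-dimensional space $\ker\Pi$. Restrict it to a small ball in a subspace of larger finite dimension. By the rank theorem at a point of maximal rank, it is constant along an embedded curve. This gives a continuum of laws with the same first $m$ modes.

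Finally, $h_{n\omega}(0)\ne h_{n\omega}(1)$. So for small $c$ there is a time at which $\dot u\ne0$ and the response takes different values at $z=0$ and $z=1$. The range of $(x,u)$ therefore contains an open set. Two laws with the same response agree on this set, and so they coincide. Hence the responses are pairwise different.
\end{proof}

\begin{remark}
An identifier driven by the recurrent signals $(x_{s_1},\dots,x_{s_m},u)$ returns the same model for all these laws. Adding neurons cannot separate them, and after adding finitely many modes or harmonics the theorem applies again. Unlike Theorem~\ref{th_FD}, it says nothing about the transient after $t_0$.
\end{remark}

\section{Fault Isolation Under Two-Tone Inputs}\label{sec_two}

We now consider the input
\begin{equation}\label{twotone}
u(t)=\varepsilon(\cos\omega_1t+\cos\omega_2t),\qquad 0<\omega_1<\omega_2 .
\end{equation}
Under the inputs of Section~\ref{sec_periodic}, each input level is met by finitely many temperature profiles. If $\omega_1/\omega_2$ is irrational, the profiles at a typical level fill a curve. We will continue this curve into the complex domain, invert an Abel-type transform along it, and show that the coupling to the other modes can be absorbed.

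\subsection{Complex Extension and an Abel-Type Inequality}

Put $\omega_3=-\omega_1$ and $\omega_4=-\omega_2$. For $\zeta\in\CC^4$ and $t\in\CC$, let
\[
U(\zeta)=\sum_j\zeta_j,\quad \Phi_t\zeta=(\zeta_je^{\ii\omega_jt})_j,\quad D=\sum_j\ii\omega_j\zeta_j\partial_{\zeta_j}.
\]
Thus $D$ is differentiation along the flow $\Phi_t$. This flow preserves
\[
\cV=\{\zeta:\ \zeta_1\zeta_3=\zeta_2\zeta_4=\varepsilon^2/4\},
\]
which we parametrize by $(\zeta_1,\zeta_2)$. Let $\TT\subset\cV$ be the torus $|\zeta_1|=|\zeta_2|=\varepsilon/2$, and let $\zeta^0=\frac\varepsilon2(1,1,1,1)$. Then $u(t)=U(\Phi_t\zeta^0)$.

\begin{lemma}\label{lem_ext}
For each $\eta\in\cF_\delta$, there is an $E$-valued holomorphic function $X$ on the polydisc $|\zeta_j|<r_0$ such that $\|X\|\le1/2$, $X$ satisfies \eqref{bc},
\begin{equation}\label{Xeq}
DX=\cA X+U+\eta(X,U),
\end{equation}
and $x^\eta(z,t)=X(z,\Phi_t\zeta^0)$. Moreover, $X=\sum_jh_{\omega_j}\zeta_j+X_1$, where
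\[
[X_1]+\|DX_1\|\le C\delta\qquad\text{for }|\zeta_j|\le r_0/2 .
\]
Here $C$ depends only on $\cA$ and an upper bound for $\omega_2$.
\end{lemma}

\begin{proof}
Consider the Banach algebra of series $P=\sum_{\mathbf k}P_{\mathbf k}\zeta^{\mathbf k}$ with norm $\sum\|P_{\mathbf k}\|r_0^{|\mathbf k|}$. The operator $\cR P=\int_0^\infty e^{s\cA}P\circ\Phi_{-s}\,ds$ applies $(\ii\mathbf k\cdot\omega-\cA)^{-1}$ to $P_{\mathbf k}$, so its norm is at most $K_1$. Both $U$ and $\cR U$ have norm at most $1/4$.

The Taylor coefficients of $\eta$ are bounded by $\delta$. On the ball of radius $1/2$, the map $X\mapsto\eta(X,U)$ is thus bounded by $4\delta$ and is $8\delta$-Lipschitz. Hence $X=\cR(U+\eta(X,U))$ has a solution in this ball. Along $\Phi_t\zeta^0$ it solves \eqref{response}, so it equals $x^\eta$.

Let $P=\eta(X,U)$ and $X_1=\cR P$. From $\cA X_{1,\mathbf k}=\ii(\mathbf k\cdot\omega)X_{1,\mathbf k}-P_{\mathbf k}$ we get $\|X_{1,\mathbf k}\|_{C^2}\le C(1+|\mathbf k|)\|P_{\mathbf k}\|$. Summing, and using $\partial_zX_1=0$ at $z=0$, gives \eqref{Xeq} and the stated bound.
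\end{proof}

For $\psi$ holomorphic near $\overline{\DD}$, and with $g$ as in Lemma~\ref{lem_h}, define
\[
|\psi|_a=\sup_{\xi\in\DD}(1-|\xi|)^a|\psi(\xi)|,\qquad \cT\psi(\xi)=\langle\psi(\xi g),\varphi_1\rangle .
\]
The transform $\cT$ is a spatial analogue of the describing function \cite{Gelb}. The next lemma says that it smooths by no more than half a derivative. Its proof follows the Hardy--Littlewood theory of fractional integrals \cite{Duren}.

\begin{lemma}\label{lem_abel}
There is $C_0$, depending only on $\cA$, such that $|\psi|_{3/4}\le C_0|\cT\psi|_{1/4}$.
\end{lemma}

\begin{proof}
We have $\cT\xi^n=\mu_n\xi^n$ with $\mu_n=\langle g^n,\varphi_1\rangle>0$. The maximum of $g$ at $z=0$ is unique and nondegenerate, and $\varphi_1(0)>0$. Laplace's method expands $\mu_n$ in powers of $(n+1)^{-1/2}$, starting with a nonzero multiple of $(n+1)^{-1/2}$. Consequently,
\[
\frac1{\mu_n}=\sum_{j=1}^4b_j(n+1)^{1-j/2}+\epsilon_n,\qquad \epsilon_n=O(n^{-3/2}).
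\]
Multiplication of the $n$-th Taylor coefficient by $(n+1)^{-1/2}$ is the operator
\[
\mathcal{J}\chi(\xi)=\pi^{-1/2}\int_0^1\chi(\tau\xi)\,(\ln(1/\tau))^{-1/2}d\tau .
\]
With $\chi=\cT\psi=\sum\chi_n\xi^n$, we obtain
\begin{equation}\label{inverse}
\psi=\sum_{j=1}^4b_j\mathcal{J}^j(\xi\chi)'+\sum_n\epsilon_n\chi_n\xi^n .
\end{equation}

Cauchy's estimate bounds $|(\xi\chi)'|_{5/4}$ by a constant times $|\chi|_{1/4}$. The operator $\mathcal{J}$ is an average of dilations, so it does not increase $|\cdot|_a$. It is also bounded from $|\cdot|_{5/4}$ to $|\cdot|_{3/4}$. Indeed, with $s=1-\tau$ and $a=1-|\xi|$, we have $\ln(1/\tau)\ge s$ and $1-\tau|\xi|\ge(s+a)/2$, while $\int_0^\infty s^{-1/2}(s+a)^{-5/4}ds$ is a constant times $a^{-3/4}$. Finally, $|\chi_n\xi^n|_{3/4}\le|\chi|_{1/4}$ by Cauchy's formula, and $\sum|\epsilon_n|<\infty$. The claim follows from \eqref{inverse}.
\end{proof}

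\subsection{Isolatability From the First Mode}

\begin{theorem}\label{th_two}
Consider the system \eqref{plant}--\eqref{bc} under Assumption~\ref{ass}, with the input \eqref{twotone}. There are $0<\omega_-<\omega_+$ and a square $B=[-r_1,r_1]^2$, depending only on $\cA$, with the following property. For every compact set $\mathcal{K}\subset(0,\omega_-]\times[\omega_+,\infty)$ there are $\delta,\varepsilon_0,C>0$ such that, for all $(\omega_1,\omega_2)\in\mathcal{K}$, $0<\varepsilon\le\varepsilon_0$ and $\eta,\tilde\eta\in\cF_\delta$, the values of $(x^\eta,u)$ lie in $B$, and:

(i) If $\omega_1/\omega_2$ is irrational, then
\begin{equation}\label{holder}
\|\eta-\tilde\eta\|_B\le C\Big(\limsup_{t\to\infty}\big|x^\eta_{s_1}(t)-x^{\tilde\eta}_{s_1}(t)\big|\Big)^\alpha,
\end{equation}
where $\|\cdot\|_B$ is the supremum norm on $B$ and $\alpha=1/\log_2(r_0/\varepsilon)$.

(ii) If $\omega_1/\omega_2=n_1/n$ in lowest terms and $x^\eta_{s_1}\equiv x^{\tilde\eta}_{s_1}$, then $\|\eta-\tilde\eta\|_B\le C2^{-n/2}$.
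\end{theorem}

\begin{proof}
A number $\theta\in(0,1/2]$, depending only on $\cA$, is specified in Step~4. We then choose $\omega_\pm$, then $\delta$, and finally $\varepsilon_0$. The constants in $C$ and $O(\cdot)$ may depend on $\cA$ and $\mathcal{K}$, but not on $\delta$, $\varepsilon$ or the laws. Put $r=r_0/48$, and require $\delta\le r/2$ and $8\varepsilon_0^2\le r\delta$. In particular, $\varepsilon_0\le r/4$.

Let $X,\tilde X$ be given by Lemma~\ref{lem_ext}. Set $W=X-\tilde X$, $\rho=\eta-\tilde\eta$ and $\Delta=\langle W,\varphi_1\rangle$. By \eqref{Xeq},
\begin{equation}\label{Weq}
DW=\cA W+\rho(X,U)+cW,
\end{equation}
where $c=\int_0^1\partial_x\tilde\eta(\tilde X+\tau W,U)\,d\tau$ satisfies $|c|\le2\delta$. Projection on $\varphi_1$ gives
\begin{equation}\label{project}
\langle\rho(X,U),\varphi_1\rangle=(D-\lambda_1)\Delta-\langle cW,\varphi_1\rangle .
\end{equation}
The last term contains the effect of all the unmeasured modes.

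\emph{Step 1: coordinates.} Let $b=h_{\omega_2}(0)$ and $d=h_{\omega_1}(0)-b$. By Lemma~\ref{lem_h}(ii), $d\to h_0(0)$ as $\omega_-\to0$ and $\omega_+\to\infty$, so we may assume $|d|\ge h_0(0)/2$. Define
\[
\Xi(z,\zeta)=\frac{X-bU}{dr},\quad \xi(\zeta)=\Xi(0,\zeta),\quad v(\zeta)=\frac{U}{4r},
\]
and $\psi(\xi,v)=\rho(dr\xi+4rbv,\,4rv)$. Then $\rho(X,U)=\psi(\Xi,v)$. Since $6K_1r<1$, the function $\psi$ is holomorphic near the closed unit bidisc. Therefore
\[
\cN:=\sup_{|v|\le1}|\psi(\cdot,v)|_{3/4}<\infty .
\]
We work in the polydisc
\[
\cQ=\{|\zeta_1|\le2r,\ |\zeta_2|\le6r,\ |\zeta_3|\le\delta,\ |\zeta_4|\le\delta\}.
\]
There, Lemma~\ref{lem_ext} gives
\begin{equation}\label{xi}
\xi=\zeta_1/r+\nu(\zeta),\qquad |\nu|+|D\nu|\le C\delta,
\end{equation}
and also
\begin{align*}
\Xi-\xi g={}&\frac{\zeta_1}{r}\Big(\frac{h_{\omega_1}-h_{\omega_1}(0)}{d}-\frac{h_0-h_0(0)}{h_0(0)}\Big)\\
&+\frac{\zeta_2}{r}\,\frac{h_{\omega_2}-h_{\omega_2}(0)}{d}+O(\delta z^2).
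\end{align*}
By Lemma~\ref{lem_h}(i)--(ii), we can choose $\omega_\pm$, and then $\delta$, so that
\begin{equation}\label{shape}
|\Xi-\xi g|\le\theta(1-g)\qquad\text{on }[0,1]\times\cQ .
\end{equation}
If $|\xi|<1$, then $1-g\le1-|\xi|g$. Hence every point $\xi'$ of the segment from $\xi g$ to $\Xi$ satisfies
\begin{equation}\label{range}
1-|\xi'|\ge\tfrac12(1-|\xi|g)\ge\tfrac12(1-|\xi|).
\end{equation}
In particular, at points of $\cQ$ with $|\xi|<1$ and $|v|\le1$,
\begin{equation}\label{source}
\|\rho(X,U)\|\le2\cN(1-|\xi|)^{-3/4}.
\end{equation}

\emph{Step 2: points of $\cV$.} Fix $(\xi^*,v^*)$ with $1/2\le|\xi^*|<1$ and $|v^*|=1$. Let $(\zeta_1,\zeta_2)$ range over the closed bidisc of radius $r/4$ centered at $(r\xi^*,4rv^*-r\xi^*)$. The corresponding points of $\cV$ satisfy
\begin{equation}\label{point}
\tfrac r4\le|\zeta_1|\le2r,\quad 2r\le|\zeta_2|\le6r,\quad |\zeta_3|,|\zeta_4|\le\tfrac\delta8 .
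\end{equation}
For small $\delta$, the map
\[
(\zeta_1,\zeta_2)\mapsto\big(r(\xi^*-\nu),\ 4rv^*-r(\xi^*-\nu)-\zeta_3-\zeta_4\big)
\]
sends this bidisc into itself. Brouwer's theorem gives a point $\zeta^*\in\cV$ that satisfies \eqref{point}, $\xi(\zeta^*)=\xi^*$ and $v(\zeta^*)=v^*$.

\emph{Step 3: the unmeasured modes.} We claim that
\begin{equation}\label{memory}
\|W(\zeta^*)\|\le C\cN .
\end{equation}
The real-time past of $\zeta^*$ may leave the set $|v|\le1$, so we first go back in complex time. Let $\gamma=1-\ii$, $s_*=2/\omega_2$, and $\zeta(s)=\Phi_{-\gamma s}\zeta^*$ for $0\le s\le s_*$. Then $|\zeta_j(s)|=|\zeta_j^*|e^{-\omega_js}$. Since $e^2<8$, the path stays in $\cQ$. Along it, by \eqref{xi},
\begin{align*}
\frac{d\xi}{ds}&=-(1+\ii)\omega_1\xi+O(\delta),\\
\frac{dv}{ds}&=-(1+\ii)\omega_2v+(1+\ii)(\omega_2-\omega_1)\frac{\zeta_1}{4r}+O(\delta).
\end{align*}
For small $\delta$, the forcing terms have modulus at most $\omega_1/2$ in the first equation, and at most $\omega_2/\sqrt2+C\delta\le\omega_2$ in the second. Variation of constants gives
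\[
|v(s)|\le1,\qquad 1-|\xi(s)|\ge\tfrac12(1-e^{-\omega_1s})\ge s/C .
\]
By \eqref{source}, $\|\rho(X,U)\|\le C\cN s^{-3/4}$ along the path.

Next, consider the real-time orbit through $\zeta(s_*)$. The moduli $|\zeta_j|$ are constant on it, and $|\zeta_2|\le6re^{-2}\le r$. So $|v|\le(3r+2\delta)/(4r)\le1$. By \eqref{xi}, for small $\delta$,
\[
|\xi|\le(1+C\delta)e^{-\omega_1s_*}+C\delta\le\tfrac12(1+e^{-\omega_1s_*}).
\]
Thus $\|\rho(X,U)\|\le C\cN$ on the whole orbit. There $W$ is a bounded solution of \eqref{Weq}, so
\[
\sup\|W\|\le K_1\big(C\cN+2\delta\sup\|W\|\big).
\]
It follows that $\|W(\zeta(s_*))\|\le C\cN$.

Finally, $y(\tau)=W(\zeta(s_*-\tau))$ solves $y'=\gamma(\cA y+\rho(X,U)+cy)$. Since $s^{-3/4}$ is integrable, Duhamel's formula, \eqref{semigroup} and Gronwall's inequality give \eqref{memory}.

\emph{Step 4: absorption.} Cauchy's estimate gives $|\partial_\xi\psi|\le4\cN(1-|\xi|)^{-7/4}$. By \eqref{shape} and \eqref{range}, at $\zeta^*$,
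\[
|\psi(\Xi,v^*)-\psi(\xi^*g,v^*)|\le16\,\theta\cN(1-|\xi^*|g)^{-3/4}.
\]
Moreover, $1-|\xi^*|g\ge\frac12(1-|\xi^*|+c_0z^2)$. The integral of the right-hand side against $\varphi_1\varpi$ is therefore at most $C_1\theta\cN(1-|\xi^*|)^{-1/4}$, where $C_1$ depends only on $\cA$.

Let $\Sigma$ be the supremum of $|(D-\lambda_1)\Delta|$ over the points of $\cV$ satisfying \eqref{point}. With $\cT$ acting on the first variable, \eqref{project} and \eqref{memory} yield
\[
(1-|\xi^*|)^{1/4}|\cT\psi(\xi^*,v^*)|\le\Sigma+(C_1\theta+C\delta)\cN .
\]
By the maximum principle in each variable, this bound holds with an extra factor $2$ for all $|\xi^*|<1$ and $|v^*|\le1$. Lemma~\ref{lem_abel} now gives
\[
\cN\le2C_0\Sigma+2C_0(C_1\theta+C\delta)\cN .
\]
Take $\theta=\min\{1/2,\,1/(8C_0C_1)\}$, and take $\delta$ so small that $2C_0C\delta\le1/4$. Then $\cN\le4C_0\Sigma$.

Set $r_1=rh_0(0)/(8K_1)$. Points of $B$ correspond to $|\xi|\le1/2$ and $|v|\le1$, so
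\begin{equation}\label{lipschitz}
\|\rho\|_B\le2\cN\le8C_0\Sigma .
\end{equation}
By \eqref{size}, all responses stay in $B$ once $\delta$ and $\varepsilon_0$ are small.

\emph{Step 5: return to real time.} Apply Cauchy's estimate to $t\mapsto\Delta(\Phi_t\zeta)$ on $|t|\le(\ln2)/\omega_2$. It bounds $\Sigma$ by $C$ times the supremum of $|\Delta|$ over the points of $\cV$ with $r/8\le|\zeta_1|,|\zeta_2|\le r_0/4$. Write such a point as
\[
\zeta_j=\tfrac\varepsilon2e^{\ii\vartheta_j+L_j},\quad 0\le L_j\le(1-\alpha)\ln(r_0/\varepsilon),\quad j=1,2 .
\]
Replace $L_j$ by $\tau L_j$. Then $\Delta$ becomes a holomorphic function of $\tau$, bounded by $C$ on the strip $0\le\operatorname{Re}\tau\le1/(1-\alpha)$. The line $\operatorname{Re}\tau=0$ is mapped into $\TT$. The three-lines theorem at $\tau=1$ and \eqref{lipschitz} give
\begin{equation}\label{torus}
\|\rho\|_B\le C\big(\max\nolimits_{\TT}|\Delta|\big)^\alpha .
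\end{equation}
If $\omega_1/\omega_2$ is irrational, every tail of the orbit $\Phi_t\zeta^0$ is dense in $\TT$. This proves (i).

For (ii), fix $\zeta_2$ with $|\zeta_2|=\varepsilon/2$, and put $w=2\zeta_1/\varepsilon$ and $\Lambda=r_0/\varepsilon$. The orbit meets this fiber at all the roots of an equation $w^n=w_0$ with $|w_0|=1$, and $\Delta$ vanishes there. Hence $\Delta^2w^n/(w^n-w_0)^2$ is holomorphic on $1/\Lambda\le|w|\le\Lambda$. It is bounded by $C\Lambda^{-n}$ on both boundary circles, and so on $|w|=1$. Thus $\max_{\TT}|\Delta|\le C\Lambda^{-n/2}$. Since $\Lambda^\alpha=2$, \eqref{torus} proves (ii).
\end{proof}

Two laws that agree on $B$ coincide. Theorems~\ref{th_periodic} and \ref{th_two} therefore give the following answer to our question.

\begin{corollary}
In the setting of Theorem~\ref{th_two}, the input \eqref{twotone} is $1$-isolating on $\cF_\delta$ if $\omega_1/\omega_2$ is irrational. It is not $m$-isolating for any $m$ if $\omega_1/\omega_2$ is rational.
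\end{corollary}

\begin{remark}
Theorem~\ref{th_two}(ii) shows what this means for a digital signal generator. A rational ratio always leaves some faults unresolved, but on $B$ they differ by an amount that is exponentially small in the denominator.
\end{remark}

\begin{remark}
Inequality \eqref{range} plays the role of the range condition in \cite{Pilant,Kalt}: the values reached at the hot spot dominate those that influence the measurement. That condition is not assumed here. Steps~1 and 3 obtain it in the complex domain, and this is where the separation of the two frequencies is used.
\end{remark}

\subsection{Decision Making and Isolatability Condition}

Fix an input as in Theorem~\ref{th_two}(i). Let $\eta^0,\dots,\eta^N\in\cF_\delta$ be the normal law and the trained faulty laws. Suppose that their first-mode responses are known as functions of the two input phases. The plant follows $x^{\eta^0}$ until $t_0$ and then has a law $\eta'\in\cF_\delta$, which need not be a trained one. We use the residuals $\tilde x^k=x_{s_1}-x^{\eta^k}_{s_1}$ and the window norm of \cite{Zhang},
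\[
\|\tilde x^k(t)\|_1=\frac1T\int_{t-T}^t|\tilde x^k(\tau)|\,d\tau .
\]

\textbf{Decision making}: Given a threshold $\bar e$, declare regime $l$ at time $t$ if $l$ is the only index with $\|\tilde x^l(t)\|_1\le\bar e$.

\begin{theorem}\label{th_scheme}
In this setting, there are $c_1,c_2>0$ and a function $e(T)\to0$ as $T\to\infty$, independent of $N$, $t_0$ and the laws, with the following property. Let $\bar\rho\ge0$ and $\bar e=c_2\bar\rho+e(T)$. If $\|\eta'-\eta^l\|_B\le\bar\rho$ and
\begin{equation}\label{isocond}
c_1\|\eta'-\eta^k\|_B^{3/\alpha}>c_2\bar\rho+2e(T),\qquad\forall k\ne l,
\end{equation}
then regime $l$ is declared at every time $t\ge t_0+T$.
\end{theorem}

\begin{proof}
Let $\Delta$ correspond to the pair $(\eta',\eta^k)$. By Lemma~\ref{lem_ext}, the restrictions of all such functions to $\TT$ are uniformly bounded and uniformly Lipschitz in the two angles. Hence $|\Delta|\ge\frac12\max_{\TT}|\Delta|$ on a disc of radius proportional to $\max_{\TT}|\Delta|$. By \eqref{torus}, the mean $\mu$ of $|\Delta|$ over $\TT$ satisfies $\mu\ge c_1\|\eta'-\eta^k\|_B^{3/\alpha}$. On the other hand, \eqref{response} gives $|x^{\eta'}-x^{\eta^k}|\le2K_1\|\eta'-\eta^k\|_B$, so $\mu\le c_2\|\eta'-\eta^k\|_B$.

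The functions $|\Delta|$ and their translates form a precompact subset of $C(\TT)$. By Weyl's equidistribution theorem, their averages over windows of length $T$ converge uniformly to their means. The transient after $t_0$ contributes $O(1/T)$. Thus $\|\tilde x^k(t)\|_1$ is within some $e(T)\to0$ of $\mu$ for all $t\ge t_0+T$. The $l$-th residual is then at most $\bar e$, and by \eqref{isocond} all the others exceed $\bar e$.
\end{proof}

\begin{remark}
The isolatability condition of \cite{Zhang} involves a projected mismatch along the faulty trajectory of the reduced model. Condition \eqref{isocond} involves only the distance between the fault functions, and it applies to the PDE itself. In particular, any finite family of distinct laws in $\cF_\delta$ is isolated once $\bar\rho$ is small and $T$ is large. We have not optimized the constants, and the exponent $\alpha$ is small.
\end{remark}

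\section{Application to a Catalytic Rod}\label{sec_ex}

Consider the rod model of \cite{ElFarra,Zhang} with a spatially uniform actuator,
\[
x_t=x_{zz}+\beta_T\big(e^{-\gamma_a/(1+x)}-e^{-\gamma_a}\big)-\beta_ux+u,
\]
where $x(0,t)=x(\pi,t)=0$ and $\gamma_a>0$. Profiles that are symmetric about the midpoint reduce to \eqref{plant}--\eqref{bc} with $a_1=\ell=0$ and $a_2=4/\pi^2$. Suppose that cooling dominates heat release at $x=0$, i.e.,
\[
a_0=\beta_T\gamma_ae^{-\gamma_a}-\beta_u\le0 .
\]
The nonlinear remainder is bounded and holomorphic for $|x|<1$, and it vanishes to second order at $0$.

Fix frequencies with an irrational ratio, and $\delta,\varepsilon_0$, as in Theorem~\ref{th_two}. For any $M>0$, consider all laws
\[
\eta=k_1x+k_2u+\eta_2(x,u),\qquad |k_1|+|k_2|\le\delta/2,
\]
where $k_1,k_2$ are real and $\eta_2\in\cF_M$ vanishes to second order at the origin. For large $M$, this family contains the normal rod and small changes of $\beta_T$, $\gamma_a$, $\beta_u$ and the actuator gain. It also contains large changes of the nonlinear kinetics.

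Let $\sigma=\min\{1,\delta/(2M)\}$. By the Schwarz lemma, the rescaled law $\sigma^{-1}\eta(\sigma x,\sigma u)$ belongs to $\cF_\delta$. Hence, under \eqref{twotone} with $0<\varepsilon\le\sigma\varepsilon_0$, the single signal $\int_0^\pi x(z,t)\sin z\,dz$ of the small-amplitude response distinguishes all these laws. So the nonlinear part need not be small if the input amplitude is. The regime simulated in \cite{Zhang}, which has a nonuniform actuator and large temperatures, is not covered.

\section{Conclusions}\label{sec_con}

We have studied how many slow modes are needed for fault isolation in a scalar parabolic PDE with one insulated and one cooled end. For weakly nonlinear analytic laws and small inputs, no finite number suffices under a periodic multi-tone input. One mode suffices under a slow and a fast sinusoid with an irrational frequency ratio, and this gives a threshold rule with an isolatability condition on the fault functions. For smooth laws and periodic regimes with a single lagging peak at the insulated end, even arbitrarily large overheating can be invisible in the slow modes. We have not settled the two-tone problem for arbitrary frequency pairs, large operating amplitudes, non-analytic laws, or hot spots that move in the interior.

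\begin{thebibliography}{99}

\bibitem{ElFarra}
N.~H. El-Farra and S.~Ghantasala, ``Actuator fault isolation and reconfiguration in transport-reaction processes,'' \emph{AIChE Journal}, vol.~53, no.~6, pp. 1518--1537, 2007.

\bibitem{Ban}
A.~Baniamerian and K.~Khorasani, ``Fault detection and isolation of dissipative parabolic PDEs: Finite-dimensional geometric approach,'' in \emph{Proc. American Control Conference}, 2012, pp. 5894--5899.

\bibitem{Zhang}
J.~Zhang, C.~Yuan, W.~Zeng, and C.~Wang, ``Fault detection and isolation of uncertain nonlinear parabolic PDE systems,'' arXiv:2203.15850, 2022.

\bibitem{WangHill}
C.~Wang and D.~J. Hill, \emph{Deterministic Learning Theory for Identification, Recognition, and Control}. Boca Raton, FL, USA: CRC Press, 2009.

\bibitem{Pasq}
F.~Pasqualetti, F.~D\"orfler, and F.~Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~58, no.~11, pp. 2715--2729, 2013.

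\bibitem{Roy}
T.~Roy and S.~Dey, ``Security of distributed parameter cyber-physical systems: Cyber-attack detection in linear parabolic PDEs,'' arXiv:2107.14159, 2021.

\bibitem{Pilant}
M.~S. Pilant and W.~Rundell, ``An inverse problem for a nonlinear parabolic equation,'' \emph{Communications in Partial Differential Equations}, vol.~11, no.~4, pp. 445--457, 1986.

\bibitem{Cannon}
J.~R. Cannon and P.~DuChateau, ``Structural identification of an unknown source term in a heat equation,'' \emph{Inverse Problems}, vol.~14, no.~3, pp. 535--551, 1998.

\bibitem{Kalt}
B.~Kaltenbacher and W.~Rundell, ``On the identification of a nonlinear term in a reaction-diffusion equation,'' arXiv:1905.12067, 2019.

\bibitem{Choulli}
M.~Choulli, E.~M. Ouhabaz, and M.~Yamamoto, ``Stable determination of a semilinear term in a parabolic equation,'' \emph{Communications on Pure and Applied Analysis}, vol.~5, no.~3, pp. 447--462, 2006.

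\bibitem{Kian}
Y.~Kian and G.~Uhlmann, ``Recovery of nonlinear terms for reaction diffusion equations from boundary measurements,'' arXiv:2011.06039, 2020.

\bibitem{Sussmann}
H.~J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Mathematical Systems Theory}, vol.~12, pp. 371--393, 1979.

\bibitem{Sontag}
E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{Journal of Nonlinear Science}, vol.~12, pp. 553--583, 2002.

\bibitem{Boulle}
N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend, ``One-shot identification of analytic systems,'' arXiv:2611.30470, 2026.

\bibitem{Alberti}
G.~S. Alberti, S.~Sanna, and M.~Santacesaria, ``Inverse problems with a single random experiment,'' arXiv:2612.13517, 2026.

\bibitem{BoydSastry}
S.~Boyd and S.~S. Sastry, ``Necessary and sufficient conditions for parameter convergence in adaptive control,'' \emph{Automatica}, vol.~22, no.~6, pp. 629--639, 1986.

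\bibitem{BoydTang}
S.~Boyd, Y.~S. Tang, and L.~O. Chua, ``Measuring Volterra kernels,'' \emph{IEEE Transactions on Circuits and Systems}, vol.~30, no.~8, pp. 571--577, 1983.

\bibitem{Lunardi}
A.~Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Basel, Switzerland: Birkh\"auser, 1995.

\bibitem{Pakovich}
F.~Pakovich and M.~Muzychuk, ``Solution of the polynomial moment problem,'' \emph{Proceedings of the London Mathematical Society}, vol.~99, no.~3, pp. 633--657, 2009.

\bibitem{Gelb}
A.~Gelb and W.~E. Vander~Velde, \emph{Multiple-Input Describing Functions and Nonlinear System Design}. New York, NY, USA: McGraw-Hill, 1968.

\bibitem{Duren}
P.~L. Duren, \emph{Theory of $H^p$ Spaces}. New York, NY, USA: Academic Press, 1970.

\end{thebibliography}

\end{document}
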